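\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{\bf The signal-to-noise analysis of modular Little-Hopfield networks:
exactness time and optimal accuracy at small loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signal-to-noise analysis is exact for three time steps in the fully
connected Little-Hopfield model and for all times under extreme asymmetric
dilution. Starting from the generating functional equations at positive
temperature, we determine how far it can be improved by the choice of
architecture. We allow all modular architectures with non-negative weights
in which every neuron spreads its input over at least a fraction $c$ of the
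network. The analysis is exact for precisely $g+1$ steps, where $g$ is the
length of the shortest feedback loop, so the best architecture gives
$1/c+O(1)$ steps. For retrieval at small loading $\alpha$ and small $c$, the
least possible error in the order parameters, taken uniformly in time, is
$\alpha\exp[-(\kappa+O(\alpha)+o(1))/c]$. Here $\kappa>0$ solves
$\chi(e^\kappa-1)=\kappa$, with $\chi$ the one-step response at zero loading.
This rate is attained by a ring with overlapping receptive fields, but not by
random dilution or by a closed chain of layers. The lower bound follows from
a counting version, with sharp exponent, of the Chv\'atal-Szemer\'edi theorem
on short directed cycles.
\end{abstract}

\section{Introduction}

Two methods are in common use for the parallel dynamics of attractor neural
networks near saturation. The generating functional analysis (GFA) reduces
the network to one effective neuron that remembers its whole past
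\cite{GDM87,C01}. The signal-to-noise analysis (SNA) follows the crosstalk
from the non-condensed patterns from one time step to the next
\cite{AM88,PZ91,O95}. The SNA is exact for asymmetric extremely diluted
networks \cite{DGZ87}, for feed-forward layers \cite{DKM89} and for sequence
processing \cite{DCS98,KO02}.

Boll\'e, Busquets Blanco and Verbeiren \cite{BBV} identified the relation
between the methods: the usual SNA is the GFA with all responses over more
than one time step set to zero. In the fully connected model this
short-memory approximation is exact up to the third step, and numerically it
remains good in retrieval. They attribute its failure to feedback loops (see
also \cite{BKS90}), and its success under extreme asymmetric dilution to the
absence of such loops.

Extreme dilution has a price, since the number of stored patterns is then
negligible compared with the number of neurons $N$. This suggests the
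question studied here. Suppose that every neuron must listen to at least $cN$
neurons and that $\alpha cN$ static patterns are stored with the Hebb rule.
If we are free to choose the wiring, for how long can the SNA be exact, and
how small can its error be made at all later times?

We answer this for networks built from an arbitrary number of modules with
non-negative weights between them, at temperature $T>0$. As in \cite{BBV},
the reference dynamics is that of the effective neuron. Our theorems are
rigorous statements about these $N\to\infty$ equations.

First, at every loading the SNA is exact for precisely $g+1$ steps, where $g$
is the length of the shortest loop. Hence it is never exact for all times.
The best possible number of steps lies between $\lceil1/c\rceil+1$ and
$1/c+74$, and the lower value is correct for all $c$ if and only if the
Caccetta-H\"aggkvist conjecture \cite{CH78} holds.

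Our main result concerns the size of the error. Let $\cE$ be the largest
error of the SNA, over all times and modules, in the overlap, the one-step
response, the correlation function and the noise covariance. For $0<T<1$, a
positive initial overlap and sufficiently small $\alpha$ and $c$, we prove
\begin{equation}\label{eq:main}
\inf_{\rm architectures}\cE
=\alpha\exp\left[-\frac{\kappa+O(\alpha)}{c}
+O\Big(c^{-2/3}\ln\frac1c\Big)\right],
\qquad \chi_*\frac{e^\kappa-1}{\kappa}=1 ,
\end{equation}
where $\chi_*$ is the one-step response of the retrieval state at zero
loading.

The length of the shortest loop does not determine this exponent. Two
architectures with the same $g$ can have exponentially different errors,
because what matters is the total weight of the loops of all lengths.
Chv\'atal and Szemer\'edi \cite{CS83} proved that a loop of length
$1/c+O(1)$ exists, and Shen \cite{S02} reduced the additive constant to $73$
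(see \cite{S06} for a survey and \cite{GJK26} for recent work). We need a
sharp lower bound on the weighted \emph{number} of loops. To our knowledge
this bound is new, as is (\ref{eq:main}). Its proof borrows from \cite{CS83}
the idea of deleting the vertices that lead to a given vertex and redirecting
the edges into them.

In Section 2 we set up both theories and show that all responses are
non-negative. Section 3 finds the number of exact time steps. Section 4,
which can be read independently, counts the loops. In Section 5 we prove
(\ref{eq:main}), and in Section 6 we compare the optimal ring with random
dilution and with layered networks. Section 7 lists what remains open.

\section{Dynamics of the modular Little-Hopfield model}

\subsection{The model}

We divide $N$ Ising neurons into $M$ modules of equal size (for an earlier
modular memory see \cite{OT92}). An \emph{architecture of connectivity}
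$c\in(0,1]$ is an $M\times M$ matrix $P$ with
\begin{equation}\label{eq:class}
0\le P_{ab}\le\frac1d ,\qquad \sum_bP_{ab}=1 ,\qquad d=cM .
\end{equation}
The set of these matrices, with $M$ arbitrary, is denoted by $\cA_c$. It
contains every directed graph in which each module listens, with equal
weights, to at least $cM$ modules. We store $p=\alpha cN$ independent
unbiased binary patterns in the couplings
\begin{equation}
J_{ij}=\frac MN P_{ab}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu
\quad(i\in a,\ j\in b,\ i\ne j),\qquad J_{ii}=0 .
\end{equation}
The case $M=c=1$ is the fully connected model. With $F(h)=\tanh(\beta h)$ and
$\beta=1/T<\infty$, the parallel Glauber dynamics can be written as
\begin{equation}\label{eq:glauber}
\sigma_i(t+1)=\sgn\big[F(h_i(t))-\gamma_i(t)\big],\qquad
h_i(t)=\sum_jJ_{ij}\sigma_j(t),
\end{equation}
where the $\gamma_i(t)$ are independent and uniform on $[-1,1]$. Only the
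first pattern is condensed, and we choose the gauge $\xi^1_i=1$. The initial
spins are independent with mean $m_0\in[0,1]$.

One architecture will play a special role. In the \emph{ring}, module $a$
listens with equal weights to the $\bar d=\lceil d\rceil$ modules
$a-1,\dots,a-\bar d$ (mod $M$). This is the graph of Behzad, Chartrand and
Wall \cite{BCW70}.

\subsection{The effective neuron and the short-memory approximation}

For $N\to\infty$ at fixed $M$ and $t$, each module is represented by one
neuron that follows (\ref{eq:glauber}) in the field
\begin{equation}\label{eq:h}
h_a(t)=\bar m_a(t)+\alpha\sum_{s<t}R_a(t,s)\sigma_a(s)+\sqrt\alpha\,\eta_a(t),
\qquad \bar m_a(t)=\sum_bP_{ab}m_b(t).
\end{equation}
The noise $\eta_a$ is a centred Gaussian process with covariance $D_a$,
independent of $\sigma_a(0)$ and $\gamma_a$. The order parameters are
\[
m_a(t)=\av{\sigma_a(t)},\quad C_a(t,s)=\av{\sigma_a(t)\sigma_a(s)},\quad
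G_a(t,s)=\frac{\partial\av{\sigma_a(t)}}{\partial\theta(s)}\bigg|_{\theta=0},
\]
where $\theta(s)$ is added to $h_a(s)$ with $\bar m_a$, $R_a$ and $D_a$ held
fixed. The one-step response is $\chi_a(t)=G_a(t+1,t)=\av{F'(h_a(t))}>0$. We
write $G(t,s)$ and $\chi(t)$ for the diagonal $M\times M$ matrices with these
entries. The equations are closed by the matrices
\begin{equation}\label{eq:Gamma}
\Gamma(t,t)=P,\qquad
\Gamma(t,s)=\sum_{u=s}^{t-1}P\,G(t,u)\,\Gamma(u,s)\quad(s<t),
\end{equation}
with $\Gamma(t,s)=0$ for $s>t$, and by
\begin{equation}\label{eq:RD}
R_a(t,s)=d\,\Gamma_{aa}(t,s),\qquad
D_a(t,t')=d\sum_{b,s,s'}\Gamma_{ab}(t,s)\,C_b(s,s')\,\Gamma_{ab}(t',s').
\end{equation}
They determine all quantities recursively in time. For $M=c=1$ they are the
GFA equations of \cite{C01,BBV}.

The module index enters through the usual cavity argument
\cite[Section 5]{BBV}. Let
$r_b^\mu=\sqrt{M/N}\sum_{j\in b}\xi_j^\mu\sigma_j$ be a residual overlap, and
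let $\rho_a^\mu=\sum_bP_{ab}r_b^\mu$ be the combination seen by module $a$.
Expanding in the influence of pattern $\mu$ gives
$r_b^\mu(t)=\phi_b^\mu(t)+\sum_sG_b(t,s)\rho_b^\mu(s)$, with independent
Gaussian processes $\phi_b^\mu$ of covariance $C_b$. The solution is
$\rho^\mu=\Gamma\phi^\mu$. Since $pM/N=\alpha d$, the sum over patterns gives
noise of covariance $\alpha D_a$, and the contribution of a neuron to
$\phi_a^\mu$ returns to it with coefficient $\alpha d\,\Gamma_{aa}$. We adopt
(\ref{eq:h})--(\ref{eq:RD}) as the definition of the exact dynamics and do
not prove convergence of the finite system to it. Limit theorems of this kind
for smooth updates can be found in \cite{CCM21,H24}.

Following \cite{BBV}, the SNA is the same scheme with $G(t,s)$ in
(\ref{eq:Gamma}) replaced by $\chi(t-1)\delta_{s,t-1}$. Its quantities carry
a hat, so that $\hat\chi_a(t)=\langle F'(\hat h_a(t))\rangle$ and
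\begin{equation}\label{eq:sna}
\hat\Gamma(t,s)=P\hat\chi(t-1)P\hat\chi(t-2)\cdots P\hat\chi(s)P .
\end{equation}
We call the SNA \emph{exact up to step} $t$ if it gives $m$ and $C$ correctly
at times $\le t$, and $\chi$ and $D$ at times $\le t-1$. The largest such $t$
is denoted by $\tau(P)$. The error of the SNA is
\begin{equation}\label{eq:err}
\cE(P)=\max(E_m,E_\chi,E_C,E_D),
\end{equation}
where $E_m=\sup_{a,t}|m_a(t)-\hat m_a(t)|$, and likewise for the other three,
with the supremum over modules and all time arguments. We also need the total
self-interaction and the total discarded response,
\[
S_a(t)=\sum_{s<t}R_a(t,s),\qquad \Delta_a(t)=\sum_{s\le t-2}G_a(t,s).
\]

\subsection{Positivity}

Fix $a$ and $s$. Let $\sigma^\pm,h^\pm$ be the effective process with
$\sigma_a(s+1)$ forced to $\pm1$, and with the same initial spin, noise and
thermal variables. The field $\theta(s)$ acts only on the probability
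$[1+F(h_a(s)+\theta(s))]/2$ that $\sigma_a(s+1)=1$. Therefore, for $t>s$,
\begin{align}
G_a(t,s)&=\tfrac12\av{F'(h_a(s))\,[\sigma^+(t)-\sigma^-(t)]},\label{eq:G1}\\
G_a(t+1,s)&=\tfrac12\av{F'(h_a(s))\,[F(h^+(t))-F(h^-(t))]},\label{eq:G2}\\
h^+(t)-h^-(t)&=\alpha\sum_{u=s+1}^{t-1}R_a(t,u)[\sigma^+(u)-\sigma^-(u)].
\label{eq:G3}
\end{align}
If $R_a\ge0$ up to time $t$, then $\sigma^+\ge\sigma^-$ up to time $t+1$, so
that $G_a(t+1,\cdot)\ge0$. By (\ref{eq:Gamma}) and induction, all entries of
$G$, $\Gamma$ and $R$ are non-negative. Using $F'\le\beta$ in
(\ref{eq:G1})--(\ref{eq:G3}) we get
\begin{equation}\label{eq:Gup}
G_a(t+1,s)\le\alpha\beta\sum_{u=s+1}^{t-1}R_a(t,u)\,G_a(u,s)\qquad(s\le t-1).
\end{equation}
For $s=t-1$ this is the identity $G(t+1,t-1)=0$ of \cite{BBV}. Whatever the
spins are, the field at time $t$ is at most
$\bar h_a(t)=1+\alpha S_a(t)+\sqrt\alpha|\eta_a(t)|$ in absolute value. Since
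$F'$ decreases with $|h|$, keeping only $u=s+1$ in (\ref{eq:G3}) gives
\begin{equation}\label{eq:Glow}
G_a(t+1,s)\ge\alpha R_a(t,s+1)\av{F'(\bar h_a(s))F'(\bar h_a(t))}
\qquad(s\le t-2).
\end{equation}

A second induction shows that
\begin{equation}\label{eq:Cpos}
m_a(t)\ge0,\qquad C_a(t,s)\ge m_a(t)m_a(s).
\end{equation}
Assume this up to time $t$. Then $\bar m_a\ge0$ and $D_a\ge0$ entrywise up to
time $t$. The spins up to time $t+1$ are increasing functions of $\bar m_a$,
$\sigma_a(0)$, $\eta_a$ and $-\gamma_a$. Lowering $\bar m_a$ and $m_0$ to
zero makes their law symmetric, so $m_a(t+1)\ge0$. Increasing functions of a
Gaussian vector with non-negative covariances are non-negatively correlated
\cite{P82}, and this remains true when independent real variables are
adjoined \cite{EPW67}. This gives the bound on $C_a(t+1,s)$.

\section{SNA versus GFA for the first time steps}

\subsection{The shortest loop}

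Let $g$ be the smallest $n\ge2$ with $\tr P^n>0$. It is finite because every
row of $P$ has a positive entry. A module that listens to itself gives $g=2$.

\begin{theorem}\label{th:girth}
For every architecture and all $\alpha>0$, $T>0$ and $m_0\in[0,1]$ we have
$\tau(P)=g+1$. If $g\ge3$, $m_0>0$ and $\alpha$ is small enough (depending on
$P$, $c$, $T$ and $m_0$), then $\hat m_a(g+2)>m_a(g+2)$ for some $a$.
\end{theorem}

To prove this, suppose that $\Delta_a(u)=0$ for all $a$ and $u\le t$, which
is trivially so for $t=1$. The two schemes then produce the same fields up to
time $t$ and the same spins up to time $t+1$. By (\ref{eq:sna}),
\begin{equation}\label{eq:loop}
R_a(t,u)>0\iff(P^{t-u+1})_{aa}>0 .
\end{equation}
If $t<g$, it follows that $R_a(t,u)=0$ for $1\le u\le t-1$, and
(\ref{eq:Gup}) gives $\Delta_a(t+1)=0$. The hypothesis therefore holds for
$t=g$, and the SNA is exact up to step $g+1$.

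At $t=g$, equations (\ref{eq:Gup}), (\ref{eq:Glow}) and (\ref{eq:loop}) show
that $G_b(g+1,s)=0$ for $1\le s\le g-1$, and that $G_b(g+1,0)>0$ precisely
when $(P^g)_{bb}>0$. Up to time $g+1$ the only difference between $\Gamma$
and $\hat\Gamma$ is thus
\[
Y=\Gamma(g+1,0)-\hat\Gamma(g+1,0)=P\,G(g+1,0)\,P .
\]
This matrix is non-negative, and it is non-zero because a module on a loop
has a predecessor and a successor. From (\ref{eq:RD}),
\begin{gather*}
D_a(g+1,g+1)-\hat D_a(g+1,g+1)=2I_a+d\sum_vY_{av}^2,\\
I_a=d\sum_{v,s}Y_{av}\,C_v(0,s)\,\hat\Gamma_{av}(g+1,s).
\end{gather*}
By (\ref{eq:Cpos}) we have $I_a\ge0$. The SNA therefore strictly
underestimates the noise variance whenever row $a$ of $Y$ is non-zero. This
proves $\tau(P)=g+1$.

For the overlap, fix such an $a$ and let $g\ge3$. Then $Y_{aa}=0$, so the
self-interactions still agree at time $g+1$. We realize the two noises as
$\sqrt d\,\Gamma\phi$ and $\sqrt d\,\hat\Gamma\phi$ with the same $\phi$. This
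gives
\[
h_a(g+1)-\hat h_a(g+1)=\sqrt\alpha\,\zeta,\qquad
\zeta=\sqrt d\sum_vY_{av}\phi_v(0),\qquad \av{\zeta\,\hat\eta_a(g+1)}=I_a .
\]
Now let $\alpha\to0$. Since $G\le\beta$, the kernels stay bounded. By
(\ref{eq:Gup}) and (\ref{eq:Glow}) the non-zero entries of $Y$ are exactly of
order $\alpha$. Expanding $F$ around $\bar m_a(g+1)$, with $\av\zeta=0$, we
obtain
\[
m_a(g+2)-\hat m_a(g+2)=\alpha F''(\bar m_a(g+1))\,I_a+O(\alpha^{5/2}).
\]
If $Y_{av}>0$, there is a walk of $g+2$ steps from $a$ to $v$ that goes once
around a shortest loop, so $\hat\Gamma_{av}(g+1,0)$ stays bounded away from
zero. The terms with $s=0$ then show that $I_a$ is at least of order
$\alpha$. For $m_0>0$ the signal $\bar m_a(g+1)$ has a positive limit, where
$F''<0$. This completes the proof.

\subsection{The largest number of exact steps}

Let $c<1$. The ring has $g=\lceil M/\bar d\rceil$, which equals
$\lceil1/c\rceil$ for large $M$. Conversely, the positive entries of any
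$P\in\cA_c$ form a directed graph with out-degrees at least $cM$. Shen's
theorem \cite{S02} states that a directed graph with $M$ vertices and minimum
out-degree $k\ge1$ has a cycle of length at most $M/k+73$. Hence
\begin{equation}\label{eq:tau}
\lceil1/c\rceil+1\le\max_{P\in\cA_c}\tau(P)\le 1/c+74 .
\end{equation}
The Caccetta-H\"aggkvist conjecture asserts that there is a cycle of length
at most $\lceil M/k\rceil$. Every such graph gives an element of
$\cA_{k/M}$, so the conjecture is equivalent to equality on the left of
(\ref{eq:tau}) for all $c<1$.

\section{Counting the feedback loops}

If all one-step responses are at least $x$, then positivity gives, at any
loading and any $T>0$,
\[
\frac1M\sum_aS_a(t)\ge c\sum_{n=2}^{t+1}x^{n-1}\tr P^n .
\]
We now determine how small the infinite series can be. We put $L=1/c$ and,
for $0<x<1$, define $\kappa(x)>0$ by
\begin{equation}\label{eq:kappa}
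x\int_0^1e^{\kappa u}\,{\rm d}u=x\,\frac{e^\kappa-1}{\kappa}=1 .
\end{equation}
This is a smooth decreasing function of $x$. In this section $x$ ranges over
a fixed compact subinterval of $(0,1)$, and constants depend only on that
interval. For later use we allow slightly deficient row sums.

\begin{theorem}\label{th:loops}
There are $K$ and $L_0$ such that the following holds for $L\ge L_0$ and
$d>0$. Every non-negative square matrix $Q$ of order at most $Ld$, with
entries at most $1/d$ and row sums in $[1-2/L,1]$, satisfies
\begin{equation}\label{eq:count}
\sum_{n\ge2}x^n\tr Q^n\ge\exp\big[-\kappa(x)L-KL^{2/3}\ln L\big].
\end{equation}
The ring with $c=1/L$ and $M\ge L^2$ satisfies
\begin{equation}\label{eq:ring}
\sum_{n\ge2}x^n\tr P^n\le KL\,e^{-\kappa(x)L}.
\end{equation}
\end{theorem}

\subsection{The ring}

Let $W_n$ be a sum of $n$ independent steps, uniform on
$\{1,\dots,\bar d\}$. For $W_n$ to be a multiple of $M$ we need
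$W_{n-1}\ge M-\bar d$, and then at most one value of the last step will do.
Hence $\tr P^n\le L\,{\rm Prob}[W_{n-1}\ge M-\bar d]$.

Choose $k$ with $x\langle e^{kW_1/\bar d}\rangle=1$. Comparison with the
integral (\ref{eq:kappa}) gives $k=\kappa(x)+O(1/\bar d)$. The sequence
$x^ne^{kW_n/\bar d}$ is a martingale. Stopping it at the first time
$\nu\le M$ with $W_\nu\ge M-\bar d$, we find
\[
\sum_{n\ge0}x^n\,{\rm Prob}[W_n\ge M-\bar d]=\frac{\av{x^\nu}}{1-x}
\le\frac{e^{-k(M/\bar d-1)}}{1-x}.
\]
Since $\bar d\ge L$ and $M/\bar d\ge L-1$, this proves (\ref{eq:ring}).

\subsection{Small sets of modules}

The proof of (\ref{eq:count}) has three steps. If there are few loops, then
small sets of indices are almost feed-forward. A walk leaves such a set at no
greater cost than it would pay on the ring. This allows us to remove a part
of the matrix at a controlled cost, and we repeat the removal until there are
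many loops.

Replacing each index by $j$ copies, $Q_{ab}$ by $Q_{ab}/j$ and $d$ by $jd$
does not change the traces. So we may assume $d\ge L$. We then delete the
diagonal, which can only lower the traces and leaves row sums of at least
$1-3/L$. The \emph{size} of a set $A$ of indices will mean $\#A/d$, and we
write $Q(a,A)=\sum_{b\in A}Q_{ab}$. We put
\[
\ell=L^{1/3},\qquad\epsilon=3/\ell,\qquad
\lambda=\tfrac12(\epsilon x)^{e\ell/\epsilon+2},
\]
so that $\ln(1/\lambda)$ is exactly of order $L^{2/3}\ln L$. A matrix is
\emph{admissible} if it has a non-empty index set of size at most $L$, zero
diagonal, entries in $[0,1/d]$ and row sums in $[1-\epsilon,1]$. For such a
matrix let
\[
\Lambda(Q)=\sum_{n\ge2}\frac{x^n}{n}\tr Q^n=-\ln\det(1-xQ),\qquad
\Lambda^+(Q)=\Lambda(Q)+\frac{x^{L^2}}{1-x}.
\]

From here up to (\ref{eq:step}) we assume that $Q$ is admissible and that
$\Lambda(Q)<\lambda$. We first show that \emph{every non-empty set $A$ of size
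at most $\ell$ contains an index $a$ with $Q(a,A)<\epsilon$.}

Suppose not. Then $\tilde Q_{ab}=Q_{ab}/Q(a,A)$ is a stochastic matrix on $A$
with zero diagonal and $\sum_{a,b}\tilde Q_{ab}^2\le\ell/\epsilon$. Consider
the polynomial $f(z)=\det(1-z\tilde Q)-1$, which has $|f(1)|=1$. Since
$\epsilon\tilde Q\le Q$ entrywise on $A$, the trace expansion of the
determinant gives $|f|\le e^{\Lambda(Q)}-1$ on $|z|=\epsilon x$. Hadamard's
determinant inequality gives
\[
|f|\le1+\prod_a\Big(1+e\sum_b\tilde Q_{ab}^2\Big)^{1/2}
\le2\exp\Big(\frac{e\ell}{2\epsilon}\Big)\qquad\mbox{on }|z|=\sqrt e .
\]
The three-circles theorem for the radii $\epsilon x<1<\sqrt e$ now yields
\[
0\le\frac12\ln\big(e^{\Lambda(Q)}-1\big)
+\Big(\frac{e\ell}{2\epsilon}+\ln2\Big)\ln\frac1{\epsilon x}.
\]
Thus $e^{\Lambda(Q)}-1\ge2\lambda$, so $\Lambda(Q)\ge\lambda$, a
contradiction.

\subsection{Leaving a small set}

Define $k=\kappa(x)+O(\epsilon)$, a matrix $V$ and a threshold $\vartheta$ by
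\[
x\int_0^{1-2\epsilon}e^{ku}\,{\rm d}u=1,\qquad
V=\sum_{n\ge1}x^nQ^n,\qquad\vartheta=\frac{e^{-k(\ell+1)}}{L}.
\]
We say that $a$ \emph{reaches} $b$ if $d\,V_{ab}\ge\vartheta$. We claim that
\emph{each element of a set $A$ of size at most $\ell$ reaches some index
outside $A$.}

By repeated use of Section 4.2 we can order $A=\{a_1,a_2,\dots\}$ so that
$Q(a_j,\{a_j,a_{j+1},\dots\})<\epsilon$ for every $j$. Put
$\psi(a_j)=e^{-kj/d}$, and $\psi=e^k$ outside $A$. Fix $j$ and write
$\psi(b)=\psi(a_j)e^{ky(b)}$. Then $y(a_i)=(j-i)/d$, and $y>1$ outside $A$.
We have $Q(a_j,\{y>0\})\ge1-2\epsilon$, and for $0\le u\le1$ at most $ud$
indices satisfy $0<y\le u$. Hence $Q(a_j,\{y>u\})\ge1-2\epsilon-u$, and
\[
\frac{(Q\psi)(a_j)}{\psi(a_j)}
\ge1-2\epsilon+\int_0^{1-2\epsilon}ke^{ku}(1-2\epsilon-u)\,{\rm d}u
=\int_0^{1-2\epsilon}e^{ku}\,{\rm d}u=\frac1x .
\]
So $\psi\le xQ\psi$ on $A$. Iterating this inequality until the walk leaves
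$A$ gives $e^{-k\ell}\le\psi(a)\le e^k\sum_{b\notin A}V_{ab}$ for $a\in A$.
The last sum has at most $Ld$ terms, which proves the claim.

It follows that every index $a$ reaches a set of size greater than $\ell-1$.
Otherwise we could apply the claim to this set together with $a$.

Let $B_v$ be the set of indices that reach $v$, and let $L'$ be the size of
the whole index set. Counting pairs, the sizes of the $dL'$ sets $B_v$ add up
to at least $(\ell-1)dL'$. Each of them is at most $L'$, so at least $d$ of
them are $\ge\ell-2$. Moreover $\tr Q^n\le L$, because the entries of $Q^n$
are at most $1/d$. Splitting the series for $\tr V$ at $n=L^2$ therefore
gives $\tr V\le L^2\Lambda^+(Q)$. We conclude that there is an index $v$
such that
\begin{equation}\label{eq:v}
B=B_v\ \mbox{ has size at least }\ell-2,\qquad d\,V_{vv}\le L^2\Lambda^+(Q).
\end{equation}

\subsection{Removing modules}

Put $\omega=L^3\Lambda^+(Q)/(x\vartheta)$. Since $\Lambda(Q)<\lambda$ and
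$\ln(1/\vartheta)=O(L^{1/3})$, we have $\omega\le1/2$ for large $L$. From
$V\ge xQV$ we get $d\,V_{vv}\ge x\vartheta\,Q(v,B)$, so $Q(v,B)\le1/L$. In
particular the complement of $B$ is not empty.

Let $Q_0$ be the restriction of $Q$ to this complement, and let the row
vector $q$ be the restriction of row $v$ to it. Let
\[
B'=\{a\notin B:\ Q(a,B)>1/L\}.
\]
We form $Q'$ from $Q_0$ by replacing each row $a\in B'$ by $q$ and then
deleting the diagonal. The entries of $Q'$ are at most $1/d$ and its row sums
are at most $1$. Its smallest row sum is lower than that of $Q$ by at most
$1/L+1/d\le2/L$.

The new loops in $Q'$ are controlled by the loops of $Q$ through $v$. Put
\[
w=x\,q\,(1-xQ_0)^{-1}{\bf1}_{B'} .
\]
Decomposing a closed walk from $v$ at its first entry into $B$, we have
\[
d\,V_{vv}\ge\sum_{a\in B'}\sum_{b\in B}
\big[x\,q\,(1-xQ_0)^{-1}\big]_a\;xQ_{ab}\;d\,V_{bv}
\ge\frac{x\vartheta}{L}\,w .
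\]
By (\ref{eq:v}) this means $w\le\omega\le1/2$. Now
$Q'\le Q_1=Q_0+{\bf1}_{B'}q$ entrywise, and
\[
\det(1-zQ_1)=\det(1-zQ_0)\big[1-z\,q\,(1-zQ_0)^{-1}{\bf1}_{B'}\big]>0
\qquad(0\le z\le x).
\]
By the Perron-Frobenius theorem the spectral radius of $Q_1$ is less than
$1/x$. Its trace expansion thus converges, and
\[
\Lambda(Q')\le-\ln\det(1-xQ_0)-\ln(1-w)\le\Lambda(Q)+2\omega .
\]
Inserting $\omega$ and $\vartheta$ we arrive, for large $L$, at
\begin{equation}\label{eq:step}
\Lambda^+(Q')\le L^5e^{k\ell}\,\Lambda^+(Q).
\end{equation}

We start from the original matrix $Q$ and repeat the removal as long as
$\Lambda<\lambda$. Each step removes a set of size at least $\ell-2$, so
there are at most $L/(\ell-2)$ steps. The row sums never fall below
$1-3/L-2/(\ell-2)\ge1-\epsilon$, so every matrix produced is admissible. The
process must therefore end with a matrix for which $\Lambda\ge\lambda$, and
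\[
\Lambda^+(Q)\ge\lambda\,\big(L^5e^{k\ell}\big)^{-L/(\ell-2)}
=\exp\big[-\kappa(x)L-O(L^{2/3}\ln L)\big].
\]
The term $x^{L^2}/(1-x)$ is negligible in comparison, and $\Lambda(Q)$ is at
most the left-hand side of (\ref{eq:count}). This completes the proof of
Theorem~\ref{th:loops}.

\section{Optimal accuracy in retrieval}

We now fix $0<T<1$ and $0<m_0\le1$. Let $m_*$ be the positive solution of
$m=F(m)$. By concavity, $\chi_*=F'(m_*)=\beta(1-m_*^2)$ lies in $(0,1)$. We
write $\kappa_*=\kappa(\chi_*)$.

\begin{theorem}\label{th:main}
There are positive constants $\alpha_0$, $c_0$ and $K$, depending only on $T$
and $m_0$, such that for $0<\alpha\le\alpha_0$ and $c\le c_0$ every
$P\in\cA_c$ satisfies
\begin{equation}\label{eq:lower}
\cE(P)\ge\alpha\exp\Big[-\frac{\kappa_*+K\alpha}{c}-Kc^{-2/3}\ln\frac1c\Big],
\end{equation}
while the ring with $M\ge c^{-2}$ satisfies
\begin{equation}\label{eq:upper}
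\cE(P)\le K\alpha\exp\Big[-\frac{\kappa_*-K\alpha}{c}\Big].
\end{equation}
\end{theorem}

Since $\alpha_0$ does not depend on $c$, the loading can be kept fixed while
$c\to0$. In the proof, $K$ may change from line to line. All constants,
including those in $O(\cdot)$, depend only on $T$ and $m_0$.

\subsection{Bounds uniform in time and architecture}

At zero loading the overlap obeys $m^0(t+1)=F(m^0(t))$ with $m^0(0)=m_0$. It
converges monotonically and geometrically to $m_*$, so
$\chi^0(t)=F'(m^0(t))$ converges geometrically to $\chi_*$. Put
$\delta=(1-\chi_*)/2$. Products of consecutive factors $\chi^0(u)+\delta$
then decay geometrically with their length. Hence there is a $K_0\ge1$ such
that, for any non-negative sequence $y$,
\begin{equation}\label{eq:stab}
y(0)\le z,\quad y(u+1)\le(\chi^0(u)+\delta)\,y(u)+z\ \ (u\le t)
\quad\Longrightarrow\quad y(t+1)\le K_0z .
\end{equation}

For matrix-valued kernels $X(t,s)$ we use the norm
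\[
\|X(t)\|=\max_a\,\max\Big\{\sum_{b,s}|X_{ab}(t,s)|,\
d\max_b\sum_s|X_{ab}(t,s)|\Big\}.
\]
By (\ref{eq:class}) the kernel $P\delta_{ts}$ has norm $1$. For diagonal
matrices $H(t,u)$ one has
\begin{gather}
\Big\|\sum_uPH(t,u)X(u,\cdot)\Big\|\le\max_b\sum_u|H_b(t,u)|\,\|X(u)\|,
\label{eq:n1}\\
\Big|d\sum_{b,s,s'}X_{ab}(t,s)H_b(s,s')X'_{ab}(t',s')\Big|
\le\|X(t)\|\,\|X'(t')\|\,\sup|H| .\label{eq:n2}
\end{gather}
In particular $S_a(t)\le\|\Gamma(t)\|$ and $D_a(t,t)\le\|\Gamma(t)\|^2$.

We show that, for small $\alpha$ and all $P$, $a$ and $t$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
\|\Gamma(t)\|\le K,\qquad\Delta_a(t+1)\le K\alpha S_a(t),\\
|m_a(t)-m^0(t)|+|\chi_a(t)-\chi^0(t)|\le K\alpha .
\end{gathered}
\end{equation}
Thus every architecture retrieves the pattern. Let
$y(u)=\max_a|m_a(u)-m^0(u)|$. Assume for $u\le t$ that
$\|\Gamma(u)\|\le2K_0$, $\Delta_a(u)\le1$ and $y(u)\le K_1\alpha$, with $K_1$
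to be chosen. For these times
$h_a(u)=\bar m_a(u)+\sqrt\alpha\,\eta_a(u)+O(\alpha)$, and the noise is
centred with bounded variance. Taylor's formula gives
\[
|m_a(u+1)-F(\bar m_a(u))|+|\chi_a(u)-F'(\bar m_a(u))|\le K_2\alpha,
\]
where $K_2$ depends only on $\beta$ and $K_0$. Summing (\ref{eq:Gup}) over
$s$ gives $\Delta_a(u+1)\le\alpha\beta(\beta+1)S_a(u)$. We take $K_1=K_0K_2$.
For small $\alpha$ we then have $\chi_a(u)\le\chi^0(u)+\delta$ and
$2K_0\Delta_a(u+1)\le1$. With $|\bar m_a(u)-m^0(u)|\le y(u)$ and
(\ref{eq:n1}) we find
\begin{align*}
y(u+1)&\le(\chi^0(u)+\delta)\,y(u)+K_2\alpha,\\
\|\Gamma(u+1)\|&\le(\chi^0(u)+\delta)\,\|\Gamma(u)\|+2 .
\end{align*}
By (\ref{eq:stab}) the assumptions hold at time $t+1$, which proves
(\ref{eq:apriori}). The same argument without the $\Delta$ terms gives the
same bounds for $\hat\Gamma$, $\hat m$ and $\hat\chi$. In particular $\cE$ is
finite.

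It is convenient to have a kernel between the two theories. Let
$\Gamma^\circ$ be given by (\ref{eq:sna}) with the exact $\chi$. Let
$D^\circ$ be given by (\ref{eq:RD}) with $\Gamma^\circ$ and the exact $C$.
Then
\begin{align}
(\Gamma^\circ-\hat\Gamma)(t+1,\cdot)
&=P\chi(t)(\Gamma^\circ-\hat\Gamma)(t,\cdot)
+P[\chi(t)-\hat\chi(t)]\hat\Gamma(t,\cdot),\nonumber\\
(\Gamma-\Gamma^\circ)(t+1,\cdot)
&=P\chi(t)(\Gamma-\Gamma^\circ)(t,\cdot)
+\sum_{u\le t-1}PG(t+1,u)\Gamma(u,\cdot).\label{eq:diff}
\end{align}
The second line shows that $\Gamma\ge\Gamma^\circ\ge0$ entrywise. Let
$\bar S$ be the supremum of all $S_a(t)$ and $\hat S_a(t)$. Applying
(\ref{eq:stab})--(\ref{eq:apriori}) to both lines we obtain, at all times,
\begin{equation}\label{eq:Dcirc}
|D^\circ-\hat D|\le K(E_\chi+E_C),\qquad|D-D^\circ|\le K\alpha\bar S .
\end{equation}

\subsection{The upper bound}

Let $h'_a(t)=\bar m_a(t)+\sqrt\alpha\,\eta_a(t)$ be the field without
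self-interaction. Using it in (\ref{eq:glauber}) changes a given spin with
probability at most $\alpha\beta\bar S/2$. Hence, up to errors
$O(\alpha\bar S)$, and for $s<t$,
\begin{align*}
m_a(t+1)&\simeq\av{F(h'_a(t))},&
C_a(t+1,s+1)&\simeq\av{F(h'_a(t))F(h'_a(s))},\\
\chi_a(t)&\simeq\av{F'(h'_a(t))},&
C_a(t+1,0)&\simeq m_0\av{F(h'_a(t))}.
\end{align*}
The same holds in the SNA. The right-hand sides are Gaussian averages of
functions with bounded derivatives. Linear interpolation of the covariance
shows that replacing $D$ by $\hat D$ changes them by $O(\alpha E_D)$. They
are also Lipschitz in the signals. For the first of them the slope between
the two signals is $\chi^0(t)+O(\alpha)\le\chi^0(t)+\delta$. So
(\ref{eq:stab}) gives $E_m\le K\alpha(E_D+\bar S)$, and the same bound
follows for $E_\chi$ and $E_C$. By (\ref{eq:Dcirc}) it holds for $E_D$ as
well. For small $\alpha$ we conclude that
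\begin{equation}\label{eq:ES}
\cE(P)\le K\alpha\bar S .
\end{equation}

On the ring all modules are equivalent, so $G(t,s)$ is a scalar and
$\Gamma(t,s)=\sum_{n\ge0}G^n(t,s)P^{n+1}$. Here $G^n$ is a matrix power in
the time indices. By (\ref{eq:apriori}),
\[
\sum_sG(t,s)\le x_++|\chi^0(t-1)-\chi_*|,\qquad x_+=\chi_*+K\alpha .
\]
The times in each term of $G^n$ are strictly decreasing, and
$\sum_t|\chi^0(t)-\chi_*|$ is finite. Therefore $\sum_sG^n(t,s)\le Kx_+^n$,
and likewise in the SNA. Since $d\,(P^n)_{aa}=c\tr P^n$, we get
\begin{equation}\label{eq:Sring}
\bar S\le Kc\sum_{n\ge2}x_+^n\tr P^n .
\end{equation}
Together with (\ref{eq:ring}), (\ref{eq:ES}) and
$\kappa(x_+)=\kappa_*+O(\alpha)$, this proves (\ref{eq:upper}).

\subsection{The lower bound}

Now let $P\in\cA_c$ be arbitrary. By (\ref{eq:apriori}) there is a time $t_0$
from which on $\chi_a(t)\ge x_-=\chi_*-K\alpha$ for all $a$. For
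$t_0\le u<t$ we then have $R_b(t,u)\ge d\,x_-^{t-u}(P^{t-u+1})_{bb}$. The
average in (\ref{eq:Glow}) is at least $1/K$, because $S$ and $D$ are
bounded. Summing (\ref{eq:Glow}) over $s$ gives
\begin{equation}\label{eq:Delta}
\liminf_{t\to\infty}\Delta_b(t)\ge\frac{\alpha d}{K}
\sum_{n\ge2}x_-^n(P^n)_{bb}.
\end{equation}

The discarded response shows up in the noise variance, and positivity
excludes cancellations. Let $\Delta(t)$ be the diagonal matrix of the
$\Delta_b(t)$. For $t>t_0$, (\ref{eq:diff}) and (\ref{eq:sna}) give the
entrywise bounds
\[
\sum_s(\Gamma-\Gamma^\circ)(t,s)\ge P\Delta(t)P,\qquad
\sum_s\Gamma^\circ(t,s)\ge x_-P^2 .
\]
All entries of $C$ are at least $1/K$, by (\ref{eq:Cpos}) and
(\ref{eq:apriori}). Using the first inequality of (\ref{eq:Dcirc}) we find
\[
K\cE\ge D_a(t,t)-D_a^\circ(t,t)\ge\frac dK\sum_v(P\Delta(t)P)_{av}(P^2)_{av}.
\]
Averaging over $a$ and inserting (\ref{eq:Delta}) leads to
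\begin{equation}\label{eq:weighted}
\cE(P)\ge\frac{\alpha c}{K}\sum_bw_b\sum_{n\ge2}x_-^n(P^n)_{bb},\qquad
w_b=d\sum_{a,v}P_{ab}P_{bv}(P^2)_{av}.
\end{equation}

It remains to exclude that the loops sit on modules with very small $w_b$.
Put $\delta_1=1/(2L^4)$ and $Z=\{b:w_b<\delta_1^2\}$. Call a pair $(a,v)$
light if $d\,(P^2)_{av}<\delta_1$. Then
\[
\sum_aP_{ab}=\sum_{a,v}P_{ab}P_{bv}\le\frac{w_b}{\delta_1}
+\sum_{(a,v)\ {\rm light}}P_{ab}P_{bv}.
\]
Summing over $b\in Z$, with $M=Ld$, we obtain
\[
\sum_aP(a,Z)\le\delta_1M+\delta_1M^2/d\le d/L^2 .
\]
The set $Z'=\{a:P(a,Z)>1/L\}$ thus has at most $d/L$ elements, and every
$a\notin Z'$ satisfies $P(a,Z\cup Z')\le2/L$. Such an $a$ exists, so the
complement of $Z\cup Z'$ is not empty. The restriction $Q$ of $P$ to this
complement satisfies the hypotheses of Theorem~\ref{th:loops}. By
(\ref{eq:weighted}) and (\ref{eq:count}),
\[
\cE(P)\ge\frac{\alpha c\,\delta_1^2}{K}\sum_{n\ge2}x_-^n\tr Q^n
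\ge\alpha\exp\big[-\kappa(x_-)L-KL^{2/3}\ln L\big].
\]
Since $\kappa(x_-)=\kappa_*+O(\alpha)$, this is (\ref{eq:lower}), and
Theorem~\ref{th:main} is proved.

\section{Comparison with diluted and layered architectures}

The two classical solvable architectures have natural counterparts in
$\cA_c$. Neither is optimal in the regime of Theorem~\ref{th:main}.

For random asymmetric dilution, let $d$ be an integer and let each module
choose $d$ other modules independently and uniformly. At fixed $c$ and for
$M\to\infty$, binomial concentration gives $(P^2)_{av}=(1+o(1))/M$ and column
sums $1+o(1)$, uniformly and with probability tending to one. Hence $g=2$,
and the SNA is exact for three steps only, however small $c$ is. Moreover
$w_b=(1+o(1))c$, so the term $n=2$ in (\ref{eq:weighted}) gives
\[
\cE\ge\alpha c^2/K .
\]
Random dilution therefore reduces the error by at most a power of $c$.

For the layered network of \cite{DKM89} closed into a cycle, let $M=L$ be an
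integer and let $P$ be a cyclic permutation matrix. Then $g=L$, as for the
ring. We have $w_b=1$, and $\tr P^n$ equals $L$ if $L$ divides $n$ and
vanishes otherwise. All modules are equivalent, so (\ref{eq:Sring}) applies.
With (\ref{eq:ES}) and (\ref{eq:weighted}) we obtain
\[
\cE=\alpha\exp\Big[-\frac{\ln(1/\chi_*)+O(\alpha)}{c}+O(1)\Big].
\]
From $e^{\kappa/2}<(e^\kappa-1)/\kappa<e^\kappa$ it follows that
\[
\ln(1/\chi_*)<\kappa_*<2\ln(1/\chi_*).
\]
At $T=1/2$, for example, $\chi_*\approx0.166$, and the rates are about $1.79$
for the layers and $2.92$ for the ring. The two networks are exact for the
same number of steps, but at small loading the SNA is exponentially more
accurate on the ring. In the layered network every perturbation returns after
exactly $L$ steps. On the ring a step covers on average half the range, and
only a very small fraction of the walks return that early.

\section{Concluding remarks}

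We have determined how much the short-memory approximation of \cite{BBV} can
gain from the architecture of a modular Hebbian network with non-negative
weights and connectivity $c$. At positive temperature its three exact steps
can be extended to $1/c+O(1)$ and no further. In retrieval at small loading
its error at all times can be made exponentially small in $1/c$, and the best
rate is $\kappa(\chi_*)+O(\alpha)$.

Several questions remain. The lower bound (\ref{eq:lower}) concerns the four
order parameters in (\ref{eq:err}) together, and we have not proved it for
the overlap alone. At larger loading the one-step response depends on the
architecture through the noise variance, so another wiring may become
optimal. Finally, our proofs use $T>0$ and $P_{ab}\ge0$. With weights of both
signs, loops could cancel one another, and the optimal rate may be different.

\begin{thebibliography}{99}

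\bibitem{GDM87} Gardner E, Derrida B and Mottishaw P 1987
J. Physique {\bf 48} 741

\bibitem{C01} Coolen A C C 2001 in {\it Handbook of Biological Physics
Vol 4}, ed. by Moss F and Gielen S (Elsevier) (cond-mat/0006011)

\bibitem{AM88} Amari S and Maginu K 1988 Neural Networks {\bf 1} 63

\bibitem{PZ91} Patrick A E and Zagrebnov V A 1991 J. Stat. Phys. {\bf 63} 59

\bibitem{O95} Okada M 1995 Neural Networks {\bf 8} 833

\bibitem{DGZ87} Derrida B, Gardner E and Zippelius A 1987
Europhys. Lett. {\bf 4} 167

\bibitem{DKM89} Domany E, Kinzel W and Meir R 1989
J. Phys. A: Math. Gen. {\bf 22} 2081

\bibitem{DCS98} D\"uring A, Coolen A C C and Sherrington D 1998
J. Phys. A: Math. Gen. {\bf 31} 8607

\bibitem{KO02} Kawamura M and Okada M 2002
J. Phys. A: Math. Gen. {\bf 35} 253

\bibitem{BBV} Boll\'e D, Busquets Blanco J and Verbeiren T 2003 The
signal-to-noise analysis of the Little-Hopfield model revisited
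{\it Preprint} cond-mat/0307499

\bibitem{BKS90} Barkai E, Kanter I and Sompolinsky H 1990
Phys. Rev. A {\bf 41} 590

\bibitem{CH78} Caccetta L and H\"aggkvist R 1978 Congr. Numer. {\bf 21} 181

\bibitem{CS83} Chv\'atal V and Szemer\'edi E 1983
J. Combin. Theory B {\bf 35} 323

\bibitem{S02} Shen J 2002 Graphs Combin. {\bf 18} 645

\bibitem{S06} Sullivan B D 2006 {\it Preprint} math/0605646

\bibitem{GJK26} Grzesik A, Jaworska J and Kuc P 2026
{\it Preprint} arXiv:2611.22909

\bibitem{OT92} O'Kane D and Treves A 1992
J. Phys. A: Math. Gen. {\bf 25} 5055

\bibitem{BCW70} Behzad M, Chartrand G and Wall C 1970
Fund. Math. {\bf 69} 227

\bibitem{CCM21} Celentano M, Cheng C and Montanari A 2021
{\it Preprint} arXiv:2112.07572

\bibitem{H24} Han Q 2024 {\it Preprint} arXiv:2406.19061

\bibitem{P82} Pitt L D 1982 Ann. Probab. {\bf 10} 496

\bibitem{EPW67} Esary J D, Proschan F and Walkup D W 1967
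Ann. Math. Statist. {\bf 38} 1466

\end{thebibliography}
\end{document}
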